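\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof that a Bayesian Game\\ can lack $\epsilon$-equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Simon and Tomkowicz constructed a three player Bayesian game that has
non-measurable equilibria but no measurable (Harsanyi)
$\epsilon$-equilibrium for $\epsilon\le\frac1{1000}$. We give a short proof
for the same game, valid for all $\epsilon\le\frac1{20}$. The method also
yields an example with two players, each with two actions.

{\bf Key words}: Bayesian games, approximate equilibria, parity rule,
measurability

\section{Introduction}

A player in a Bayesian game can judge a strategy either before or after
receiving its private information. The first judgement is an integral over
the whole state space, so it requires measurable strategies. A measurable
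profile from which no player can gain more than $\epsilon$ in this sense is a
{\em Harsanyi $\epsilon$-equilibrium}. The second judgement is made
separately at each information set, and it can make sense without
measurability. A profile that prescribes a best reply at every information
set is a {\em Bayesian equilibrium}.

The model is due to J. Harsanyi (1967). P. Milgrom and R. Weber (1985) proved
that measurable equilibria exist under an absolute continuity assumption on
the players' information. R. Simon (2003) found a game that has Bayesian
equilibria but no measurable ones, and Z. Hellman (2014) found a game in
which no measurable profile is even nearly optimal at every information set.
A Harsanyi $\epsilon$-equilibrium is harder to exclude, because it tolerates
arbitrary behaviour on a set of small measure.

That step was taken by R. Simon and G. Tomkowicz (2018). Their game has three
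players with two actions each and is played on a Cantor set. They showed that
it has no Harsanyi $\frac1{1000}$-equilibrium, although it has Bayesian
equilibria that are pure almost everywhere. Later examples, by Simon and
Tomkowicz (2023) with two players and by T. Batu, Simon and Tomkowicz (2021)
with a group action, address the stronger question of finitely additive
measurability, which we do not treat. Their proofs are longer, relying
respectively on Markov chain calculations and on a computer assisted
stochastic analysis.

We reprove both halves of the 2018 theorem for the original game, with
$\frac1{20}$ in place of $\frac1{1000}$. Beyond basic measure theory we use
only Tychonoff's theorem and the theorem of J. Nash (1951) that every finite
game has an equilibrium in mixed strategies.

For the first half we keep the plan of Simon and Tomkowicz: mixing is rare,
so a parity rule nearly holds, and this is incompatible with measurability.
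The simplification starts from the fact that the players' incentives factor
when actions are written as signs. This replaces the case analysis of the
payoff matrices, and the rarity of mixing becomes a linear double count.
Their induction over cylinders, with its error terms, reduces to the
inequality $p_{n+1}\le p_n^2+\frac14$ for the norms of conditional
expectations. For the second half, one compactness argument replaces their
two transfinite constructions, together with the pyramidic sets, closures and
hitting points on which these depend.

Section 2 describes the game. Section 3 excludes Harsanyi
$\frac1{20}$-equilibria and Section 4 produces the Bayesian equilibria, which
completes the proof. Section 5 is a supplement on two players, and Section 6
raises two questions.

\section{The Game}

Let $G^+$ be the set of finite words in the letters $T_1,T_2$, including the
empty word $e$. Let $X=\{0,1\}^{G^+}$, with the fair coin product measure
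$m$. A word $U$ acts on $X$ by $U(x)^V=x^{UV}$. Put $s(x)=(-1)^{x^e}$. Every
non-empty word begins with $T_1$ or with $T_2$, so the map
$$z\mapsto \big(s(z),\,T_1z,\,T_2z\big)$$
identifies $(X,m)$ with the product of a fair sign and two independent copies
of $(X,m)$. In particular every word preserves $m$. The {\em twins} of a pair
$(x,y)$ are the two points $z_+,z_-$ with $T_1z_\pm=x$, $T_2z_\pm=y$ and
$s(z_\pm)=\pm1$.

The state space is $\Omega=\{r,g\}\times X$, where the colour, red or green,
is fair and independent of the point of $X$. The players are $G_0$, $R_1$ and
$R_2$, and we index them by $0,1,2$. At $(r,x)$ all three learn $x$. At
$(g,x)$ Player $G_0$ learns $x$ and Player $R_i$ learns $T_ix$. Nobody is
told the colour. Thus each player's information sets are indexed by $X$, the
index has distribution $m$, and given the index the two colours are equally
likely.

Player $G_0$ chooses $b=\pm1$ and Player $R_i$ chooses $a_i=\pm1$. With
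$s=s(x)$, the prizes are as follows.
\begin{itemize}
\item At $(r,x)$, Player $R_1$ wins $200+100sb$ if $a_1=b$, and Player $R_2$
wins $200-100sb$ if $a_2=b$.
\item At $(g,x)$, Player $G_0$ wins if $b=sa_1a_2$. The prize is
$1500-500a_1$ when $s=1$, and $1500+500a_2$ when $s=-1$.
\end{itemize}
All other prizes are zero. A player is paid twice its prize, which cancels
the probability $\frac12$ of its colour. This is exactly the game of Simon
and Tomkowicz (2018), with $+1$ written for their ${\bf a_0},{\bf b_0}$ and
$-1$ for their ${\bf a_1},{\bf b_1}$.

A strategy of player $i$ is a function $f_i:X\to[-1,1]$ giving the mean
action at each information set. {\em Measurable} may be read throughout
either as Borel or as measurable for the completion of $m$.

The {\em incentive} $\Delta_i(x)$ is the expected payoff of $+1$ minus that
of $-1$, for player $i$ at the information set $x$. Against pure actions the
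red incentives are $b(200\pm100sb)$, and the green incentive is
$a_1a_2(1500-500a_1)$ or $-a_1a_2(1500+500a_2)$. Using $b^2=a_i^2=1$ and
taking means, we get
\begin{equation}\label{red}
\Delta_1=100\,(2f_0+s),\qquad \Delta_2=100\,(2f_0-s),
\end{equation}
and at the twins of $(x,y)$, with $u=f_1(x)$ and $v=f_2(y)$,
\begin{equation}\label{green}
\Delta_0(z_+)=500\,v\,(3u-1),\qquad \Delta_0(z_-)=-500\,u\,(3v+1).
\end{equation}

By switching to a best reply at an information set, player $i$ gains the
{\em regret} $\frac12(|\Delta_i|-f_i\Delta_i)$. So a profile is a Bayesian
equilibrium exactly when all regrets vanish everywhere. A measurable profile
has measurable best replies, so it is a Harsanyi $\epsilon$-equilibrium
exactly when each player's regret has integral at most $\epsilon$.

\section{No Harsanyi $\frac1{20}$-equilibria}

Given a profile, round each strategy by putting $h_i=\sign f_i$ where
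$|f_i|\ge\frac23$ and $h_i=0$ elsewhere. The sets where player $i$
{\em mixes}, is nearly {\em indifferent}, and {\em blunders} are
$$M_i=\{h_i=0\},\qquad I_i=\{|\Delta_i|<30\},\qquad
B_i=\{h_i\ne\sign\Delta_i\}\setminus I_i .$$
Clearly $M_i\subseteq I_i\cup B_i$. On $B_i$ the regret is at least
$\frac12\cdot30\cdot\frac13=5$. Hence in a Harsanyi $\frac1{20}$-equilibrium
\begin{equation}\label{blunder}
m(B_i)\le\eta:=\tfrac1{100}.
\end{equation}

The first lemma holds for every profile and is read off from the incentives.

{\bf Lemma 1:} (a) The sets $I_1$ and $I_2$ are disjoint subsets of $M_0$.
Outside $M_0$, both $\Delta_1$ and $\Delta_2$ have the sign $h_0$.

(b) Let $z_\pm$ be the twins of $(x,y)$. If $x\notin M_1$ or $y\notin M_2$,
then at most one twin lies in $I_0$. If $x\notin M_1$ and $y\notin M_2$, then
neither does, and $\Delta_0(z_\pm)$ has the sign $\pm h_1(x)h_2(y)$.

{\bf Proof:} (a) By (\ref{red}), $|\Delta_1-\Delta_2|=200$, so $I_1$ and
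$I_2$ are disjoint. If $|f_0|\ge\frac23$, then $2f_0\pm1$ has the sign of
$f_0$ and absolute value at least $\frac13$.

(b) If $|w|\ge\frac23$, then $3w\pm1$ has the sign of $w$ and absolute value
at least $1$. With (\ref{green}) this gives the second claim. For the first,
suppose that $|v|\ge\frac23$. Then
$$|\Delta_0(z_+)|+|\Delta_0(z_-)|\ \ge\ 1000\,|u-\tfrac13|+500\,|u|
\ \ge\ \tfrac{500}3\ >\ 60 .$$
If instead $|u|\ge\frac23$, the same holds with $-v$ in place of $u$.
\hfill$\Box$

So, blunders aside, the two red players together mix no more often than the
green player, who in turn mixes at most half as often as they do together.
This leaves little room for mixing. Say that $h:X\to[-1,1]$ obeys the
{\em parity rule} at $z$ if
$$h(z)=s(z)\,h(T_1z)\,h(T_2z).$$

{\bf Lemma 2:} In a Harsanyi $\frac1{20}$-equilibrium, $m(M_0)\le4\eta$, and
$h_0$ obeys the parity rule outside a set of measure at most $11\eta$.

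{\bf Proof:} By Lemma 1(b), the number of twins of $(x,y)$ in $I_0$ is at
most ${\bf 1}_{M_1}(x)+{\bf 1}_{M_2}(y)$. Integrate over $(x,y)$, then apply
(\ref{blunder}) and Lemma 1(a):
$$2m(I_0)\le m(M_1)+m(M_2)\le m(I_1)+m(I_2)+2\eta\le m(M_0)+2\eta .$$
Since $m(M_0)\le m(I_0)+\eta$, it follows that $m(M_0)\le4\eta$.

Now let $z\notin B_0$ and $T_iz\notin M_0\cup B_i$ for $i=1,2$. This excludes
a set of measure at most $\eta+2\cdot5\eta$. Lemma 1(a) gives
$h_i(T_iz)=h_0(T_iz)\ne0$ for $i=1,2$, and then Lemma 1(b) gives the parity
rule at $z$. \hfill$\Box$

A measurable function can be predicted well from finitely many coordinates,
whereas the parity rule keeps all such predictions small. The recursion that
shows this is the one behind Lemma 3 of Simon and Tomkowicz (2018), here
expressed through norms. It is a robust instance of what D. Aldous and A.
Bandyopadhyay (2005) call failure of endogeny.

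{\bf Lemma 3:} If a measurable $h:X\to[-1,1]$ obeys the parity rule outside a
set of measure at most $\frac18$, then $\int|h|\,dm\le\frac12$.

{\bf Proof:} Let $\|\cdot\|$ be the norm of $L^1(m)$ and put
$k=s\cdot(h\circ T_1)\cdot(h\circ T_2)$, so that $\|h-k\|\le\frac14$. Let
$E_n$ be the conditional expectation given the coordinates at words of length
less than $n$, and put $p_n=\|E_nh\|$. As $s,T_1,T_2$ are independent,
$$E_0k=0,\qquad E_{n+1}k=s\cdot\big((E_nh)\circ T_1\big)\cdot
\big((E_nh)\circ T_2\big),$$
and the last function has norm $p_n^2$. Conditional expectation does not
increase the norm, so
$$p_0\le\tfrac14,\qquad p_{n+1}\le p_n^2+\tfrac14 .$$
By induction $p_n\le\frac12$ for all $n$. Functions of finitely many
coordinates are dense in $L^1(m)$, so $E_nh\to h$ in norm and
$\|h\|\le\frac12$. \hfill$\Box$

{\bf Theorem 1:} The game of Section 2 has no Harsanyi $\epsilon$-equilibrium
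for any $\epsilon\le\frac1{20}$.

{\bf Proof:} Suppose it had one. Since $11\eta<\frac18$, Lemmas 2 and 3 give
$\int|h_0|\,dm\le\frac12$. But $\int|h_0|\,dm=1-m(M_0)\ge\frac{96}{100}$ by
Lemma 2. \hfill$\Box$

\section{Bayesian equilibria}

Regard each player at each of its information sets as a separate {\em agent}.
An agent {\em watches} the other agents whose actions enter its payoff. In
our game $R_i$ at $x$ watches only $G_0$ at $x$, and $G_0$ at $x$ watches
only $R_1$ at $T_1x$ and $R_2$ at $T_2x$.

Passing from finite games to infinite ones by compactness is a standard
device; compare Proposition 1 of Simon (2003), and the limit of finite depth
colourings in Theorem 2 of Simon and Tomkowicz (2023). We build the purity
requirement into the compact space, so that nothing has to be extended
afterwards.

{\bf Lemma 4:} Consider any set of agents, each having the actions $\pm1$ and
watching finitely many others. Let $Q$ be a subset whose members watch only
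members of $Q$, and in which the relation of watching has no directed cycle.
Then there is a profile in which every agent plays a best reply and every
member of $Q$ plays a pure action.

{\bf Proof:} The space of profiles $\{-1,1\}^Q\times[-1,1]^{Q^c}$ is compact.
An agent's incentive is a polynomial in finitely many coordinates, so the set
of profiles where its regret vanishes is closed. It therefore suffices to
satisfy any finite set $F$ of agents.

Let every agent outside $F$ play $+1$. As there are no cycles, we can list
$F\cap Q$ so that nobody watches a later member of the list. Give these
agents pure best replies in that order. With all these actions fixed, let
$F\setminus Q$ play a Nash equilibrium of the finite game that remains. No
member of $Q$ watches $F\setminus Q$, so all of $F$ is playing best replies.
\hfill$\Box$

{\bf Theorem 2:} The game of Section 2 has a Bayesian equilibrium, defined on
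all of $\Omega$, that is pure almost everywhere. None of its Bayesian
equilibria is measurable.

{\bf Proof:} Call $x$ {\em periodic} if $V(x)=x$ for some word $V\ne e$. This
forces $x^e=x^V=x^{VV}=\cdots$, and there are countably many words, so the
periodic points form a null set. Since words preserve $m$, the set
$$X'=\{x:\ U(x)\text{ is not periodic for any }U\in G^+\}$$
has measure one. It is mapped into itself by $T_1$ and $T_2$.

Let $Q$ consist of the agents at points of $X'$. They watch only each other,
and a cycle among them would pass through an agent of $G_0$ at a periodic
point. So Lemma 4 gives the required equilibrium. A measurable Bayesian
equilibrium would be a Harsanyi $0$-equilibrium, contrary to Theorem 1.
\hfill$\Box$

\section{Two players}

If we are free to change the game, one red player is enough, and a random
payoff term can take the place of the double count. Removing indifference by
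payoff noise goes back to Harsanyi (1973), and Simon and Tomkowicz (2023) use
it in this setting. Since Lemma 3 tolerates a fixed proportion of errors,
finitely many noise values will do.

Let each coordinate of $x\in X$ now be uniform on
$\{-1,1\}\times\{0,\pm60,\dots,\pm900\}$, independently, and write
$x^e=(s(x),\theta(x))$. Lemma 3 and the construction of $X'$ hold with the
same proofs.

A state is $(j,t,x)\in\{0,1,2\}\times\{-1,1\}\times X$, with independent
entries and $j,t$ uniform. Player $R$ learns $(t,T_1x,T_2x)$ and chooses
$a=\pm1$. Player $G$ learns $x$ if $j=0$ and $T_jx$ otherwise, and chooses
$b=\pm1$. Neither is told $j$, and each regards $j$ as uniform. The only
non-zero payoffs are
$$\tfrac32\,b\,s(x)\big(3000(2a+1)-\theta(x)\big)\ \text{ to $G$ if }j=0,
\qquad 75\,a\,(2tb-1)\ \text{ to $R$ if }j\ne0 .$$
For strategies $f(x)$ of $G$ and $g_t(y,z)$ of $R$, and with $y=T_1x$ and
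$z=T_2x$, the incentives are
\begin{align*}
\Delta_R(t,y,z)&=100\,\big(tf(y)+tf(z)-1\big),\\
\Delta_G(x)&=s(x)\big(3000\,w-\theta(x)\big),
\qquad w=g_1(y,z)+g_{-1}(y,z)+1 .
\end{align*}

{\bf Theorem 3:} This two player game has no Harsanyi
$\frac1{20}$-equilibrium, but it has a Bayesian equilibrium that is pure
almost everywhere.

{\bf Proof:} Suppose we have a Harsanyi $\frac1{20}$-equilibrium. Define
rounding and blunders as in Section 3, so that each player blunders with
probability at most $\eta$, and let $h$ be the rounding of $f$. Given
$s,y,z$, at most one of the $31$ values of $\theta$ makes $|\Delta_G|<30$.
Hence $m\{h=0\}\le\frac1{31}+\eta$.

Suppose that $h(y)h(z)\ne0$, that $R$ does not blunder at $(\pm1,y,z)$, and
that $G$ does not blunder at $x$. Then $g_t(y,z)\ge\frac23$ if $h(y)=h(z)=t$,
and $g_t(y,z)\le-\frac23$ otherwise. So $w$ has the sign $h(y)h(z)$ and
$|w|\ge\frac13$. As $|\theta|\le900$, the incentive $\Delta_G(x)$ has the
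sign $s(x)h(y)h(z)$ and absolute value at least $100$, and the parity rule
holds at $x$. The excluded points have measure at most
$2(\frac1{31}+\eta)+2\eta+\eta<\frac18$. Since $\int|h|\,dm>\frac12$, this
contradicts Lemma 3.

For existence apply Lemma 4, with $Q$ consisting of the agents of $G$ at
points of $X'$ and those of $R$ at $(t,y,z)$ with $y,z\in X'$. As before,
they watch only each other, and a cycle would give a periodic point in $X'$.
\hfill$\Box$

\section{Conclusion: open questions}

How large can $\epsilon$ be? Our thresholds were chosen to keep the
arithmetic simple. We do not know the supremum of those $\epsilon$ for which
some game with two players, two actions each and payoffs in $[0,1]$ has no
Harsanyi $\epsilon$-equilibrium.

Is there an equally short argument when all information sets are finite?
Lemma 4 would still apply. Lemma 3, however, depends on the independence of
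$T_1x$ and $T_2x$, which is lost when the shifts are invertible.

\section{References}

\begin{description}

\item[Aldous, D. and Bandyopadhyay, A. (2005)] A Survey of Max-type Recursive
Distributional Equations, {\em Annals of Applied Probability}, Vol. 15,
pp. 1047--1110.

\item[Batu, T., Simon, R. S. and Tomkowicz, G. (2021)] A Continuous
Paradoxical Colouring Rule Using Group Action, arXiv:2106.02084.

\item[Harsanyi, J. (1967)] Games with Incomplete Information Played by
``Bayesian'' Players, Part I, {\em Management Science}, Vol. 14,
pp. 159--182.

\item[Harsanyi, J. (1973)] Games with Randomly Disturbed Payoffs: A New
Rationale for Mixed-strategy Equilibrium Points, {\em International Journal
of Game Theory}, Vol. 2, pp. 1--23.

\item[Hellman, Z. (2014)] A Game with No Bayesian Approximate Equilibria,
{\em Journal of Economic Theory}, Vol. 153, pp. 138--151.

\item[Milgrom, P. and Weber, R. (1985)] Distributional Strategies for Games
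with Incomplete Information, {\em Mathematics of Operations Research},
Vol. 10, pp. 619--632.

\item[Nash, J. (1951)] Non-cooperative Games, {\em Annals of Mathematics},
Vol. 54, pp. 286--295.

\item[Simon, R. S. (2003)] Games of Incomplete Information, Ergodic Theory,
and the Measurability of Equilibria, {\em Israel Journal of Mathematics},
Vol. 138, pp. 73--92.

\item[Simon, R. S. and Tomkowicz, G. (2018)] A Bayesian Game without
$\epsilon$-equilibria, {\em Israel Journal of Mathematics}, Vol. 227,
pp. 215--231. The game and the numbering cited here are those of
arXiv:1702.02090.

\item[Simon, R. S. and Tomkowicz, G. (2023)] A Measure Theoretic Paradox from
a Continuous Colouring Rule, {\em Mathematische Annalen},
doi:10.1007/s00208-023-02644-4. Numbering as in arXiv:2203.11158.

\end{description}

\end{document}
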